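\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Equitable tie-breaking and the largest prime factor\\ of the number of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent By a theorem of Moulin, $h$ individuals can select one of $n$ alternatives in an efficient, anonymous and neutral way exactly when the smallest prime factor of $h$ exceeds $n$. We study two weaker requirements which still leave no individual and no alternative in a special position. A rule is equitable if it is invariant under a transitive group of permutations of the individuals. It is quasi-neutral if every renaming of the alternatives, combined with a suitable renaming of the individuals, is a symmetry of the rule. We prove that an efficient, equitable and quasi-neutral resolute rule exists only if the largest prime factor of $h$ exceeds $n$. Conversely, if $s^k$ divides $h$ for a single prime $s>n$, where the exponent $k$ depends only on $n$, then every anonymous and neutral social choice correspondence has an equitable and quasi-neutral resolute refinement. For two alternatives $k=1$ suffices, so that only the powers of two are excluded; for three alternatives it does not. The necessary condition rests on an extension to cosets of the Fein--Kantor--Schacher theorem, which we prove using the classification of the finite simple groups.
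\end{abstract}

\section{Introduction}

Suppose that each of the $h\ge 2$ members of a committee ranks $n\ge 2$ alternatives, and that exactly one alternative must be chosen. The familiar voting methods are social choice correspondences ({\sc scc}s), which sometimes return several winners. The committee therefore needs a tie-breaking rule, that is, a resolute refinement of its {\sc scc}, and it would like that rule to favour nobody.

Moulin (1983) proved that resoluteness is compatible with efficiency, anonymity and neutrality if and only if all the prime factors of $h$ exceed $n$. For the other sizes, Bubboloni and Gori (2016) divide the individuals into subcommittees and the alternatives into subclasses. They determine when ties can be broken while keeping the symmetry inside each part. Their refinements are allowed to treat different parts differently, as happens with a president. Later work considers arbitrary groups of permutations of the individuals and of the alternatives (Bubboloni and Gori, 2021), weakens neutrality (Ozkes and Sanver, 2021), or asks for symmetry only at the preference profiles where it can be attained (Do\u gan and Giritligil, 2022; Xia, 2022).

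Here we ask when ties can be broken without singling out any individuals or any alternatives. For individuals there is a standard way to say this. A rule is equitable if the permutations of the individuals which leave it unchanged form a transitive group (Packel, 1980; Bartholdi et al., 2021). Combining equity with neutrality leads, already for two alternatives, to a problem of Isbell (1960). He conjectured that, for each odd $b$, no equitable and neutral resolute rule exists for $2^ab$ individuals once $a$ is large. Cameron, Frankl and Kantor (1989) proved this for $b=3$ and $a\ge 2$, and the general case is open (Harper, 2026). Dhar, Mittal and Thomas (2026) obtain complete answers for two alternatives by keeping neutrality and replacing equity with the equality of a power index.

We keep equity and reconsider neutrality. The general theory of Bubboloni and Gori (2016) applies to groups whose elements rename individuals and alternatives at the same time, although its applications concern groups which do the two things separately. Simultaneous renamings are the usual symmetries in game theory (Nash, 1951), and Bubboloni and Nardi (2024) study them for social preference functions. We call a rule quasi-neutral if every renaming of the alternatives is part of such a symmetry. For anonymous rules this is the same as neutrality. Thus Moulin's theorem says that anonymity and quasi-neutrality are governed by the smallest prime factor of $h$.

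Our results show that, when anonymity is replaced by equity, the largest prime factor becomes the relevant one. An efficient, equitable and quasi-neutral resolute {\sc scc} exists only if some prime factor of $h$ exceeds $n$ (Theorem \ref{necessary}). Conversely, one prime $s>n$ is enough to refine every anonymous and neutral {\sc scc}, provided that $s^{k(n)}$ divides $h$ (Theorem \ref{sufficient}). The exponent $k(n)$ is large, but it does not depend on $s$ or on the other factors of $h$. In particular, the obstruction conjectured by Isbell disappears under quasi-neutrality. For two alternatives the answer is complete: every size other than a power of two is possible (Theorem \ref{two}). For three or more alternatives a gap remains between the necessary and the sufficient condition, and we show that the former is not always sufficient. Isbell's conjecture itself is not decided here.

Both directions reduce to questions about permutations of prime power order without fixed points. Fein, Kantor and Schacher (1981) proved that every transitive group of degree at least two contains one. The necessary condition requires a version of their theorem for cosets (Theorem \ref{cosets}) which, like theirs, depends on the classification of the finite simple groups. The sufficient condition requires groups of prescribed degree in which certain cosets contain no such permutation (Proposition \ref{one-prime}). Their construction is elementary.

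\section{Preliminary definitions and facts}

\subsection{Groups and permutations}

We refer to Dixon and Mortimer (1996) for permutation groups. Functions are composed from right to left. We write $\mathrm{Sym}(X)$ for the symmetric group on $X$, $S_k$ for $\mathrm{Sym}(\{1,\dots,k\})$, and $\mathbb{Z}_k$ for the integers modulo $k$.

Let $r$ be a prime. An \emph{$r$-element} of a finite group $V$ is an element whose order is a power of $r$, and $|V|_r$ is the largest power of $r$ dividing $|V|$. Each $g\in V$ is uniquely the product of an $r$-element and a commuting element of order prime to $r$. The first factor, the \emph{$r$-part} of $g$, is a power of $g$, and homomorphisms send $r$-parts to $r$-parts. An \emph{$r$-derangement} is a permutation which is an $r$-element and has no fixed point. All its cycles have length divisible by $r$. Hence there is no $r$-derangement of a set whose size is prime to $r$.

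\subsection{Preference profiles and social choice correspondences}

We use the notation of Bubboloni and Gori (2016). The individuals form the set $H=\{1,\dots,h\}$ and the alternatives the set $N=\{1,\dots,n\}$, where $h,n\ge2$. A linear order on $N$ is identified with the permutation which sends each rank to the alternative having that rank. The set of \emph{preference profiles} is then $\mathcal{P}=(S_n)^h$. Let $\rho_0\in S_n$ be given by $\rho_0(x)=n+1-x$, and let $\Omega=\{id,\rho_0\}$. The group $G=S_h\times S_n\times\Omega$ acts on $\mathcal{P}$ by
\[
\big(p^{(\varphi,\psi,\rho)}\big)_i=\psi\, p_{\varphi^{-1}(i)}\,\rho .
\]
Here $\varphi$ renames the individuals, $\psi$ renames the alternatives, and $\rho_0$ reverses all the preferences.

A {\sc scc} $C$ assigns a nonempty set $C(p)\subseteq N$ to each $p\in\mathcal{P}$. It is
\begin{itemize}
\item[-] \emph{efficient} if it never selects an alternative to which all the individuals prefer the same other alternative;
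\item[-] \emph{anonymous} if $C(p^{(\varphi,id,id)})=C(p)$ for all $p$ and $\varphi$;
\item[-] \emph{neutral} if $C(p^{(id,\psi,id)})=\psi C(p)$ for all $p$ and $\psi$;
\item[-] \emph{immune to the reversal bias} if $C(p^{(id,id,\rho_0)})\ne C(p)$ whenever $|C(p)|=1$.
\end{itemize}
A {\sc scc} is \emph{resolute} if all its values are singletons, and we then regard it as a function $f:\mathcal{P}\to N$. Such an $f$ is a \emph{resolute refinement} of $C$ if $f(p)\in C(p)$ for all $p$.

\subsection{Equity and quasi-neutrality}

Let $f$ be a resolute {\sc scc}. A \emph{symmetry} of $f$ is a pair $(\varphi,\psi)\in S_h\times S_n$ such that
\[
f(p^{(\varphi,\psi,id)})=\psi(f(p))\quad\mbox{for all }p\in\mathcal{P}.
\]
The symmetries form a group. Let $V(f)$ be its projection on $S_h$, and let $K(f)$ be the set of those $\varphi$ for which $(\varphi,id)$ is a symmetry. Then $K(f)$ is a normal subgroup of $V(f)$. We say that $f$ is
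\begin{itemize}
\item[-] \emph{equitable} if $K(f)$ is transitive on $H$;
\item[-] \emph{quasi-neutral} if, for every $\psi\in S_n$, there is $\varphi\in S_h$ such that $(\varphi,\psi)$ is a symmetry of $f$;
\item[-] \emph{quasi-immune to the reversal bias} if there is $\varphi\in S_h$ such that $f(p^{(\varphi,id,\rho_0)})\neq f(p)$ for all $p$.
\end{itemize}

In the last two definitions $\varphi$ does not depend on the preference profile. If we think of the elements of $H$ as seats, quasi-neutrality says that renaming the alternatives gives back the same rule with the seats numbered differently. In particular, if a given list of preferences is assigned to the seats uniformly at random, the resulting lottery over winners is exactly neutral.

\section{Main problem and results}

The point of comparison is the following result of Moulin (1983, p.~23).

\begin{theorem}\label{moulin}
An efficient, anonymous and neutral resolute {\sc scc} exists if and only if the smallest prime factor of $h$ is greater than $n$.
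\end{theorem}

We study the corresponding question for the weaker properties. The words in square brackets are to be either all read or all omitted.

\vspace{2mm}
\noindent{\bf Main problem.} {\it For which $h$ and $n$ does every {\sc scc} which is anonymous and neutral [and immune to the reversal bias] have a resolute refinement which is equitable and quasi-neutral [and quasi-immune to the reversal bias]?}
\vspace{2mm}

The Borda {\sc scc} is efficient, anonymous, neutral and immune to the reversal bias, and refinements inherit efficiency. Our first theorem therefore gives a necessary condition.

\begin{theorem}\label{necessary}
If an efficient, equitable and quasi-neutral resolute {\sc scc} exists, then the largest prime factor of $h$ is greater than $n$.
\end{theorem}

The second theorem says that one such prime is sufficient, when it occurs with a multiplicity depending only on $n$. Put $k(n)=96\,n^2(n!)^2$. We have not tried to optimize this value.

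\begin{theorem}\label{sufficient}
Assume that $s^{k(n)}$ divides $h$ for some prime $s>n$. Then every {\sc scc} which is anonymous and neutral [and immune to the reversal bias] has a resolute refinement which is equitable and quasi-neutral [and quasi-immune to the reversal bias].
\end{theorem}

The two theorems immediately give the following counterpart of Theorem \ref{moulin}.

\begin{corollary}
Let $m,n\ge 2$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] the largest prime factor of $m$ is greater than $n$;
\item[(ii)] for some power $h\geq 2$ of $m$, there is an efficient, equitable and quasi-neutral resolute {\sc scc};
\item[(iii)] for every multiple $h$ of $m^{k(n)}$, every anonymous and neutral {\sc scc} has an equitable and quasi-neutral resolute refinement.
\end{itemize}
\end{corollary}

With two alternatives the exponent can be reduced to one, and the main problem has a complete solution.

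\begin{theorem}\label{two}
Assume that $n=2$, or that $n=3$ and $3\nmid h$.
\begin{itemize}
\item[(i)] If $h$ is a power of $2$, then no efficient resolute {\sc scc} is equitable and quasi-neutral.
\item[(ii)] Otherwise, every {\sc scc} which is anonymous and neutral [and immune to the reversal bias] has a resolute refinement which is equitable and quasi-neutral [and quasi-immune to the reversal bias].
\end{itemize}
\end{theorem}

For instance, simple majority has an equitable and quasi-neutral resolute refinement for $h=12,24,48,\dots$, although it has no equitable and neutral one (Cameron, Frankl and Kantor, 1989). So neutrality cannot replace quasi-neutrality in Theorem \ref{two}. If Isbell's conjecture is true, it cannot do so in Theorem \ref{sufficient} either, whatever exponent is used. The hypothesis $3\nmid h$ cannot be dropped from Theorem \ref{two}, as we show in Section \ref{fifteen}.

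The refinements keep every property of the original {\sc scc} which only restricts the winner at each single profile, such as efficiency or Condorcet consistency. Those of the Borda {\sc scc} are also monotonic, because a Borda winner which is moved up in some preference becomes the only Borda winner.

Theorems \ref{necessary}, \ref{sufficient} and \ref{two} are deduced in Section \ref{applications} from the results of the next section.

\section{General theory}

\subsection{Regular subgroups}

Let $U\le G$. Following Bubboloni and Gori (2016), a {\sc scc} $C$ is \emph{$U$-consistent} if, for all $p\in\mathcal{P}$ and $(\varphi,\psi,\rho)\in U$,
\[
\begin{array}{ll}
C(p^{(\varphi,\psi,\rho)})=\psi C(p) & \mbox{if }\rho=id,\\[1mm]
C(p^{(\varphi,\psi,\rho)})\ne\psi C(p) & \mbox{if }\rho=\rho_0\mbox{ and }|C(p)|=1.
\end{array}
\]
The group $U$ is \emph{regular} if, for each $p\in\mathcal{P}$, there is a conjugate $\psi_*$ of $\rho_0$ in $S_n$ such that every element of $U$ fixing $p$ has the form $(\varphi,id,id)$ or $(\varphi,\psi_*,\rho_0)$. We use the following facts (Bubboloni and Gori, 2016, Proposition 10 and Theorem 15).

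\begin{theorem}\label{BG}
\begin{itemize}
\item[(i)] An anonymous and neutral {\sc scc} is $(S_h\times S_n\times\{id\})$-consistent. If it is also immune to the reversal bias, then it is $G$-consistent.
\item[(ii)] If $U\le G$ is regular, then every $U$-consistent {\sc scc} has a $U$-consistent resolute refinement.
\end{itemize}
\end{theorem}

Let $X$ be a finite set and $W$ a finite group. We call a subgroup $U\le\mathrm{Sym}(X)\times W$ \emph{full} if it projects onto $W$ and the group $\{\varphi:(\varphi,1)\in U\}$ is transitive on $X$. For subgroups of $G$ we take $X=H$ and $W=S_n\times\Omega$.

\begin{proposition}\label{criterion}
Let $U\le G$ be full and assume the following.
\begin{itemize}
\item[$(*)$] If $(\varphi,\psi,\rho)\in U$ has prime power order and $(\psi,\rho)$ has prime order, then either $\varphi$ has a fixed point, or $\rho=\rho_0$ and $\psi$ is conjugate to $\rho_0$.
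\end{itemize}
Then every {\sc scc} which is anonymous and neutral [and immune to the reversal bias] has a resolute refinement which is equitable and quasi-neutral [and quasi-immune to the reversal bias].
\end{proposition}

\begin{proof}
We first show that $U$ is regular. Let $g=(\varphi,\psi,\rho)\in U$ fix $p\in\mathcal{P}$.

Suppose that $\rho=id$ and $\psi\neq id$. Replacing $g$ by a power, we may assume that $g$ has prime power order and $\psi$ has prime order. By $(*)$, $\varphi$ fixes some $i\in H$. Then $\psi p_i=p_i$, a contradiction. So $\rho=id$ implies $\psi=id$.

Suppose now that $\rho=\rho_0$, and let $g'=(\varphi',\psi',\rho_0)\in U$ also fix $p$. The previous paragraph, applied to $g^2$ and $gg'$, gives $\psi^2=id$ and $\psi'=\psi$. It remains to show that $\psi$ is conjugate to $\rho_0$. We may replace $g$ by its $2$-part, which has the same last two components. By $(*)$ we only need to consider the case where $\varphi$ fixes some $i$. Then $\psi p_i\rho_0=p_i$, so $\psi=p_i\rho_0p_i^{-1}$.

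Thus $U$ is regular, and so is $U_0=U\cap(S_h\times S_n\times\{id\})$. By Theorem \ref{BG}, the given {\sc scc} has a $U_0$-consistent [$U$-consistent] resolute refinement. Since $U$ is full, this refinement has the required properties.
\end{proof}

\subsection{Spaces of functions which always have a zero}

The first ingredient of our construction is a transitive group of degree $rs^j$ without $r$-derangements. It is known that such groups arise from invariant spaces of vectors having a zero entry; see Isbell (1960) and Cameron, Ellis and Raynaud (2019). What we need is a space whose length is a power of a prescribed prime.

\begin{lemma}\label{zero}
Let $r$ and $s$ be distinct primes, with $s$ odd. There exist a set $B$ of size $s^j$ with $j<4r$, a transitive $s$-group $Q\le\mathrm{Sym}(B)$, and a nonzero $Q$-invariant space $M$ of functions from $B$ to $\mathbb{Z}_r$, such that every function in $M$ has a zero.
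\end{lemma}

\begin{proof}
Let $B_0=\mathbb{Z}_s$, let $Q_0$ be its group of translations, and let $M_0$ be the space of functions $B_0\to\mathbb{Z}_r$ with sum zero. Given $B_m$, $Q_m$ and $M_m$, put $B_{m+1}=\mathbb{Z}_s\times B_m\times B_m$. Let $Q_{m+1}$ consist of the permutations
\[
(i,\beta,\beta')\mapsto(i+c,\;g_i(\beta),\;g_{i+1}(\beta')),
\]
where $c\in\mathbb{Z}_s$ and $(g_i)_{i\in\mathbb{Z}_s}$ is a family in $Q_m$. Let $M_{m+1}$ consist of the functions
\[
(i,\beta,\beta')\mapsto v_i(\beta)+v_{i+1}(\beta'),
\]
where $(v_i)_{i\in\mathbb{Z}_s}$ is a family in $M_m$. For every $m$, the group $Q_m$ is a transitive $s$-group, the space $M_m$ is nonzero and $Q_m$-invariant, and $|B_m|=s^{2^{m+1}-1}$.

We claim that a function in $M_m$ without zeros takes more than $2^m$ values. For $m=0$ this holds because a nonzero constant does not have sum zero. Consider a function in $M_{m+1}$ without zeros, given by a family $(v_i)$. No two consecutive members of the family both have a zero. Since $s$ is odd, there is then an $i$ such that neither $v_i$ nor $v_{i+1}$ has a zero. By induction, each of these two takes at least $2^m+1$ values. By the Cauchy--Davenport inequality, the sums $v_i(\beta)+v_{i+1}(\beta')$ take at least $\min\{r,2^{m+1}+1\}$ values. They do not take all $r$ values, so the claim follows.

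Let $m$ be least with $2^m\ge r-1$. By the claim, every function in $M_m$ has a zero. Moreover $2^{m+1}-1<4r$.
\end{proof}

Given $B$, $Q$ and $M$ as in the lemma, put $Y=B\times\mathbb{Z}_r$. Let $\Gamma\le\mathrm{Sym}(Y)$ be the group of the permutations
\begin{equation}\label{Gamma}
(\beta,y)\mapsto(g(\beta),\,y+v(\beta)),\qquad g\in Q,\ v\in M.
\end{equation}
For each $\beta$, evaluation at $\beta$ maps $M$ onto $\mathbb{Z}_r$, because $M$ is nonzero and $Q$ is transitive. Hence $\Gamma$ is transitive. An $r$-element of $\Gamma$ has $g=id$, so it has a fixed point.

\subsection{Cosets without derangements}

A direct product of $a$ copies of $\Gamma$ has degree $r^as^{ja}$, so the exponent of $s$ grows with that of $r$. To keep it bounded we use affine maps. The map $x\mapsto\gamma x+z$ has a fixed point whenever $z$ lies in the image of $1-\gamma$. We therefore look for arbitrarily large modules in which this image has bounded index for all the relevant $\gamma$.

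The next lemma provides them, by lifting elements of order $r$ to elements whose $r$-th power is not trivial. A similar use of non-split extensions is made by Cameron et al.\ (2002) to construct groups without derangements of prime order.

Let $W$ be a finite group, $F$ a finitely generated free group and $\eta:F\to W$ a surjective homomorphism. By the Nielsen--Schreier theorem, the kernel $F_0$ of $\eta$ is free of finite rank $d$, and we assume that $d\geq 1$. Let $r$ be a prime and $E$ the field with $r^d$ elements.

\begin{lemma}\label{module}
Let $\nu\ge1$ and $R=E[t]/(t^\nu)$. There is an $R$-linear action of $F$ on $L=R^W$ with the following properties.
\begin{itemize}
\item[(i)] Each $\gamma\in F$ acts on $L/tL=E^W$ by permuting the coordinates according to left multiplication by $\eta(\gamma)$.
\item[(ii)] If $\eta(\gamma)$ has order $r$, then $tL\subseteq(1-\gamma)L$.
\end{itemize}
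\end{lemma}

\begin{proof}
Choose a basis $\lambda_1,\dots,\lambda_d$ of $E$ over $\mathbb{Z}_r$. Let $\chi$ be the homomorphism from $F_0$ to the multiplicative group $1+tE[[t]]$ which sends the $i$-th free generator to $1+\lambda_it$. Taking the coefficient of $t$ in $\chi$ gives a homomorphism $\lambda:F_0\to(E,+)$. Its kernel consists of the words in which every generator has exponent sum divisible by $r$. Hence every homomorphism from $F_0$ to a group of order $r$ is trivial on $\ker\lambda$.

We claim that $\lambda(\delta^r)\neq0$ whenever $\delta\in F$ and $\eta(\delta)$ has order $r$. The group $F_1=\langle F_0,\delta\rangle$ has a homomorphism onto $\mathbb{Z}_r$ with kernel $F_0$ which sends $\delta$ to $1$. Since $F_1$ is free, this lifts to a homomorphism $\theta:F_1\to\mathbb{Z}_{r^2}$. Then $\theta$ maps $F_0$ into the subgroup of order $r$, and $\theta(\delta^r)=r\ne0$. The claim follows.

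Choose $\tau_w\in\eta^{-1}(w)$ for each $w\in W$, and let $(e_w)_{w\in W}$ be the standard basis of $L$. We use the representation induced from $\chi$, reduced modulo $t^\nu$:
\[
\gamma\, e_w=\chi\big(\tau_{\eta(\gamma)w}^{-1}\,\gamma\,\tau_w\big)\,e_{\eta(\gamma)w}.
\]
Property (i) is clear. If $\eta(\gamma)$ has order $r$, then $\gamma^re_w=\chi(\delta^r)e_w$, where $\delta=\tau_w^{-1}\gamma\tau_w$. By the claim, $1-\chi(\delta^r)$ is the product of $t$ and a unit. Therefore $tL=(1-\gamma^r)L\subseteq(1-\gamma)L$.
\end{proof}

\begin{proposition}\label{one-prime}
Let $W$, $d$ and $r$ be as above, let $s\neq r$ be an odd prime, and let $a\ge0$. There exist a set $X$ of size $r^as^k$, with $k<8rd\,|W|$, and a full subgroup $U\le\mathrm{Sym}(X)\times W$ with the following property: if $(\varphi,w)\in U$ is an $r$-element and $w$ has order $r$, then $\varphi$ has a fixed point.
\end{proposition}

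\begin{proof}
Take $B$, $Q$, $M$ and $j$ from Lemma \ref{zero}, and $Y$ and $\Gamma$ from \eqref{Gamma}. Put $I=W\times\{1,\dots,d\}$ and $\ell=|I|$. The group $W$ acts on $I$ by left multiplication on the first component. Through $\eta$, the group $F$ then permutes the coordinates of $B^I$ and of $Y^I$.

Assume first that $a=\nu\ell$ with $\nu\ge1$. Let $L$ be as in Lemma \ref{module}, so that $|L|=r^a$. Using a basis of $E$, identify $L/tL$ with $\mathbb{Z}_r^I$. By Lemma \ref{module}(i), $F$ acts on $\mathbb{Z}_r^I$ by permuting the coordinates. Write $\overline{x}\in\mathbb{Z}_r^I$ for the image of $x\in L$.

Let $\widetilde M$ be the additive group of the functions $v:B^I\to L$ for which there is a family $(v_\iota)_{\iota\in I}$ in $M$ with
\[
\overline{v(\beta)}=\big(v_\iota(\beta_\iota)\big)_{\iota\in I}\qquad\mbox{for all }\beta\in B^I.
\]
On $X=B^I\times L$ consider the three groups of permutations
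\[
(\beta,x)\mapsto(\beta,x+v(\beta)),\qquad(\beta,x)\mapsto(g\beta,x),\qquad(\beta,x)\mapsto(\gamma\beta,\gamma x),
\]
where $v\in\widetilde M$, $g\in Q^I$ and $\gamma\in F$. The second group normalizes the first, and the third normalizes the other two. Hence the pairs $(\varphi,\eta(\gamma))$ with
\begin{equation}\label{phi}
\varphi(\beta,x)=\big(\gamma g\beta,\ \gamma(x+v(\beta))\big)
\end{equation}
form a subgroup $U$ of $\mathrm{Sym}(X)\times W$. It is full, because $\eta$ is surjective, $Q^I$ is transitive on $B^I$, and evaluation at any $\beta$ maps $\widetilde M$ onto $L$.

Let $(\varphi,w)\in U$ be an $r$-element, where $\varphi$ is given by \eqref{phi} and $w=\eta(\gamma)$ has order $r$. Then $\varphi$ induces a permutation $\overline\varphi$ of $B^I\times\mathbb{Z}_r^I=Y^I$. This permutation is an element of $\Gamma^I$ followed by the permutation $w$ of the coordinates. So $\overline\varphi^{\,r}$ is an $r$-element of $\Gamma^I$, and each of its components has a fixed point in $Y$.

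All the cycles of $w$ on $I$ have length $r$. In each cycle choose an index $\iota$, and choose a point $y_\iota\in Y$ fixed by the $\iota$-th component of $\overline\varphi^{\,r}$. The equation $\overline\varphi(y)=y$ then determines successively the coordinates of $y$ with indices $w\iota,\dots,w^{r-1}\iota$. It also holds at the index $\iota$, by the choice of $y_\iota$. Thus $\overline\varphi$ has a fixed point.

In other words, there are $\beta\in B^I$, $x\in L$ and $z\in tL$ with $\varphi(\beta,x)=(\beta,x+z)$. By Lemma \ref{module}(ii), $z=(1-\gamma)x'$ for some $x'\in L$. Then
\[
\varphi(\beta,x+x')=(\beta,\,x+z+\gamma x')=(\beta,\,x+x'),
\]
so $\varphi$ has a fixed point.

For general $a$, write $a=\nu\ell+e$ with $0\le e<\ell$. Let $X'$ and $U'$ be the set and the group just constructed for $\nu\ell$. If $\nu=0$, let $X'$ be a singleton and $U'=\{id\}\times W$. Then $X=X'\times Y^e$ and $U=U'\times\Gamma^e$ have the required properties. The exponent of $s$ in $|X|$ is at most $j(\ell+e)<8r\ell$.
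\end{proof}

\subsection{Cosets with derangements}

Let $V$ be a permutation group on a finite set $\Delta$ with $|\Delta|\ge2$, and let $K$ be a transitive normal subgroup of $V$. We say that a prime $r$ \emph{obstructs} $(V,K)$ if, for every $r$-element $u\in V$, the coset $uK$ contains an $r$-derangement. Such a prime divides $|\Delta|$.

\begin{theorem}\label{cosets}
Every such pair $(V,K)$ is obstructed by some prime.
\end{theorem}

The case $V=K$ is Theorem 1 of Fein, Kantor and Schacher (1981). We use that case in the proof, and we follow their plan of reducing to simple groups.

\begin{lemma}\label{easy}
The prime $r$ obstructs $(V,K)$ in each of the following cases:
\begin{itemize}
\item[(i)] $|\Delta|$ is a power of $r$;
\item[(ii)] $r$ divides $|\Delta|$ but not the order of a point stabilizer $K_\delta$;
\item[(iii)] $V$ preserves a partition of $\Delta$ into at least two blocks, and $r$ obstructs the pair of groups induced on the set of blocks.
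\end{itemize}
\end{lemma}

\begin{proof}
Let $u\in V$ be an $r$-element.

(i) Let $P$ be a Sylow $r$-subgroup of $V$ containing $u$. Then $P_0=P\cap K$ is a Sylow $r$-subgroup of $K$, so it is transitive. Each point is therefore fixed by exactly $|P_0|/|\Delta|$ elements of $uP_0$. Thus the elements of $uP_0$ have one fixed point on average. The number of fixed points of each of them is divisible by $r$, so one of them has none.

(ii) We may assume that $V=K\langle u\rangle$, so that $V/K$ is cyclic of order $r^e$. If $e=0$, any element of order $r$ in $K$ will do. Let $e\ge1$. Since $V=KV_\delta$ and $r\nmid|K_\delta|$, a Sylow $r$-subgroup of $V_\delta$ maps isomorphically onto $V/K$. It therefore contains exactly one element $y$ of $uK$. Conjugation preserves $uK$, so every $r$-element of $uK$ with a fixed point is conjugate to $y$.

Since $V=K\langle y\rangle$, the number of conjugates of $y$ is $|K:C_K(y)|$. If $P$ is a Sylow $r$-subgroup of $V$ containing $y$, then $P\cap K$ is a nontrivial normal subgroup of $P$, so it meets the centre of $P$ nontrivially. Hence $r$ divides $|C_K(y)|$, and the number of conjugates of $y$ is not divisible by $|K|_r$.

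By a theorem of Frobenius, the number of $r$-elements of any finite group $A$ is divisible by $|A|_r$. Apply this to $V$ and to its subgroup of index $r$ containing $K$. It follows that the number of $r$-elements in the $(r-1)r^{e-1}$ cosets which generate $V/K$ is divisible by $r^{e-1}|K|_r$. These cosets contain equally many $r$-elements, because raising to a power prime to $r$ permutes the $r$-elements of $V$. So the number of $r$-elements in $uK$ is divisible by $|K|_r$. One of them is therefore not conjugate to $y$, and has no fixed point.

(iii) Let $g\in uK$ induce an $r$-derangement of the set of blocks. The $r$-part of $g$ lies in $uK$ and induces the same permutation of the blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cosets}]
By Lemma \ref{easy}(iii) we may assume that $V$ is primitive. Then every minimal normal subgroup of $V$ is transitive, and we may replace $K$ by one which it contains. If $K_\delta=1$, then Lemma \ref{easy}(ii) applies. Otherwise $K=T_1\times\dots\times T_m$, where the factors are isomorphic to a nonabelian simple group $T$. By the O'Nan--Scott theorem (Dixon and Mortimer, 1996, Chapter 4), one of the two cases below occurs.

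In both cases we use the following observation. Let $u\in V$ be an $r$-element, and let $\ell_i$ be the length of the cycle of $T_i$ under conjugation by $u$. Choose one index $i$ in each cycle and an element $t_i\in T_i$ for each chosen index. Put $g=u\prod_it_i$. Then $u^{-\ell_i}g^{\ell_i}$ is an element of $K$ whose component in $T_i$ is $t_i$.

\vspace{2mm}
\emph{Product case.} Here $\Delta=\Delta_1^m$ with $m\ge1$, and $V\le A\wr S_m$ in product action, where $A$ is an almost simple primitive group on $\Delta_1$ with socle $T$. By Proposition \ref{simple} in the Appendix, some prime $r$ obstructs $(A,T)$. Let $u\in V$ be an $r$-element. Then $u^{\ell_1}$ acts on the first coordinate as an $r$-element $x\in A$. By the observation, there is $g\in uK$ such that $g^{\ell_1}$ acts on the first coordinate as an $r$-derangement in $xT$. The $r$-part of $g$ has the same property, so it is an $r$-derangement in $uK$.

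\vspace{2mm}
\emph{Diagonal case.} Here there is a $V$-invariant partition of $\{1,\dots,m\}$ into sets $J$ of size at least two. Every point stabilizer $K_\delta$ is the direct product of subgroups $D_J\le\prod_{i\in J}T_i$, where $D_J$ projects isomorphically onto $T_i$ for each $i\in J$.

Choose a prime $r$ which divides $|T|$ but not $|\mathrm{Out}(T)|$; see the Appendix. Every automorphism of $T$ of $r$-power order is then inner. Let $u\in V$ be an $r$-element. For an $r$-element $g\in uK$, let $o_i(g)$ be the order of the automorphism of $T_i$ induced by $g^{\ell_i}$. By the observation, and by taking $r$-parts, we can prescribe $o_i(g)$ independently for one index $i$ in each cycle, as the order of any $r$-element of $T$.

Fix a set $J$ of the partition, and let $e$ be the length of its cycle under $u$. Then $e$ divides $\ell_i$ for all $i\in J$. If $g$ fixes a point $\delta$, then $g^e$ induces an automorphism $\alpha$ of $r$-power order on the factor $D_J\cong T$ of $K_\delta$. In that case
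\begin{equation}\label{orders}
o_i(g)\mbox{ is the order of }\alpha^{\ell_i/e}\quad\mbox{for all }i\in J.
\end{equation}
If $\ell_i>e$ for some $i\in J$, then $r$ divides $\ell_i/e$, and we choose $g$ so that $o_i(g)$ is the largest order of an $r$-element of $T$. If instead $\ell_i=e$ for all $i\in J$, then two distinct indices $i,i'\in J$ lie in different cycles, and we choose $g$ with $o_i(g)=1$ and $o_{i'}(g)=r$. Either choice is incompatible with \eqref{orders}, so $g$ is an $r$-derangement.
\end{proof}

\section{Some applications}\label{applications}

\subsection{Proof of Theorem \ref{necessary}}

The next lemma uses the cyclic preference profiles familiar from Moulin's theorem.

\begin{lemma}\label{obstruction}
Let $f$ be an efficient, equitable and quasi-neutral resolute {\sc scc}. Then no prime $r\le n$ obstructs $(V(f),K(f))$.
\end{lemma}

\begin{proof}
Suppose that $r\le n$ does, and let $\psi=(1\,2\,\dots\,r)\in S_n$. By quasi-neutrality, $f$ has a symmetry $(u,\psi)$. Taking its $r$-part, we may assume that $u$ is an $r$-element. Let $\varphi\in uK(f)$ be an $r$-derangement. Then $(\varphi,\psi)$ is a symmetry of $f$.

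Choose one individual $i$ in each cycle of $\varphi$, and put $p_{\varphi^m(i)}=\psi^m$ for all $m\geq 0$. This defines a preference profile $p$, because all the cycle lengths are divisible by $r$. We have $p^{(\varphi,\psi,id)}=p$, so $\psi$ fixes $f(p)$. Hence $f(p)>r$. But every individual prefers alternative $1$ to all the alternatives greater than $r$. This contradicts efficiency.
\end{proof}

Let $f$ be as in the lemma. By Theorem \ref{cosets}, some prime obstructs $(V(f),K(f))$. That prime divides $h$, and by the lemma it is greater than $n$. This proves Theorem \ref{necessary}.

\subsection{Proof of Theorem \ref{sufficient}}

Let $W=S_n\times\Omega$. This group is generated by three elements, so we may take $F$ of rank three and $d=2|W|+1$. Then $d\,|W|\le3|W|^2=12(n!)^2$. The primes dividing $|W|$ are the primes $r\le n$. The prime $s$ is odd and different from all of them.

For each prime $r\le n$, apply Proposition \ref{one-prime} with $a$ equal to the exponent of $r$ in $h$. We obtain a set $X_r$ and a full subgroup $U_r\le\mathrm{Sym}(X_r)\times W$. The exponent of $s$ in $\prod_r|X_r|$ is at most
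\[
\sum_{r\le n}96\,r\,(n!)^2\le k(n).
\]
Thus $h=b\prod_r|X_r|$ for an integer $b$ all of whose prime factors exceed $n$.

Identify $H$ with $\mathbb{Z}_b\times\prod_rX_r$. Let $U$ be the set of the pairs $(\varphi,w)\in S_h\times W$ such that $\varphi$ acts componentwise, by a translation on $\mathbb{Z}_b$ and by a permutation $\varphi_r$ on each $X_r$, with $(\varphi_r,w)\in U_r$ for all $r$. Since each $U_r$ is full, $U$ is a full subgroup of $G$.

Let $(\varphi,w)\in U$ be an $r$-element such that $w$ has prime order $r$. Then $r\le n$, and $\varphi_r$ has a fixed point by Proposition \ref{one-prime}. Every other component of $\varphi$ is an $r$-element acting on a set of size prime to $r$, so it also has a fixed point. Hence $\varphi$ fixes an individual. So $U$ satisfies $(*)$, and Proposition \ref{criterion} gives Theorem \ref{sufficient}.

\subsection{Proof of Theorem \ref{two}}

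Statement (i) follows from Lemma \ref{easy}(i) and Lemma \ref{obstruction}, without the classification of the finite simple groups.

For (ii), write $h=2^ab$ with $b\ge3$ odd. If $a=0$, then $h$ is prime to $n!$, so $U=G$ satisfies $(*)$ and Proposition \ref{criterion} applies. Let $a\ge1$, and identify $H$ with $\mathbb{Z}_b\times\mathbb{Z}_{2^a}$. We may think of $b$ round tables with $2^a$ seats each. Let $U$ consist of the triples $(\varphi,\psi,\rho)\in G$ such that
\[
\varphi(i,x)=(i+c,\ \varepsilon x+z_i),\qquad\varepsilon=\mathrm{sgn}(\psi)\,\mathrm{sgn}(\rho),
\]
for some $c\in\mathbb{Z}_b$ and some family $(z_i)_{i\in\mathbb{Z}_b}$ in $\mathbb{Z}_{2^a}$ with even sum. Then $U$ is a subgroup of $G$. It is full, because any single $z_i$ can be chosen freely.

We check $(*)$. Let $(\varphi,\psi,\rho)\in U$ be an $r$-element such that $(\psi,\rho)$ has prime order $r$. If $r=3$, then $n=3$ and $3\nmid h$, so $\varphi$ has a fixed point. Let $r=2$, and note that $\rho_0$ is a transposition because $n\le3$. If $\varepsilon=1$, then $\rho=\rho_0$ and $\psi$ is a transposition, which $(*)$ allows. Suppose that $\varepsilon=-1$. Since $b$ is odd, we have $c=0$, and some $z_i$ is even. If $2x=z_i$, then $\varphi$ fixes $(i,x)$. Proposition \ref{criterion} now gives (ii).

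\subsection{Fifteen individuals and three alternatives}\label{fifteen}

The condition in Theorem \ref{necessary} holds for $h=15$ and $n=3$, but it is not sufficient there.

\begin{proposition}
If $h=15$ and $n=3$, then no efficient resolute {\sc scc} is equitable and quasi-neutral.
\end{proposition}

\begin{proof}
Let $K\le S_{15}$ be transitive and let $u$ be a $3$-element normalizing $K$. By Lemma \ref{obstruction}, it suffices to find a $3$-derangement in $uK$. Put $V=K\langle u\rangle$. If $9\nmid|K|$, or if $V$ preserves a partition into three blocks, then Lemma \ref{easy} applies. So assume that neither holds.

Suppose that $V$ is primitive. By the list of primitive groups of degree $15$ (Dixon and Mortimer, 1996, Appendix B), its socle is $A_6$, $A_7$, $A_8$ or $A_{15}$ and has index at most two. Thus $K$ contains the socle and $u\in K$. Each of these socles contains $A_6$ acting on the $15$ pairs of six letters, and $(123)(456)$ fixes no pair.

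It remains to consider the case where $V$ preserves a partition into five blocks. No transitive subgroup of $S_5$ has a normal subgroup of index three, so $K$ and $V$ induce the same group on the set of blocks. Replacing $u$ by another $3$-element of $uK$, we may assume that it fixes every block. Let $\sigma\in K$ have order five. We identify the $3$-elements of $V$ which fix every block with a subspace $Z$ of $\mathbb{Z}_3^5$, on which $\sigma$ acts by a cyclic shift. The derangements in $Z$ are the vectors with no zero entry. Since $9$ divides $|K|$ but not $|S_5|$, we have $Z\cap K\ne0$.

Under $\sigma$, the space $\mathbb{Z}_3^5$ is the direct sum of the line of constant vectors and the irreducible space $Z_0$ of the vectors with sum zero. So either $Z$ is that line or $Z\supseteq Z_0$. In the first case $Z\subseteq K$, and $uK$ contains $(1,1,1,1,1)$. In the second case $Z_0=[Z,\sigma]\subseteq K$. Every coset of $Z_0$ contains a vector with no zero entry, and hence so does $uK$.
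\end{proof}

\appendix
\section{Appendix}

We collect here the facts which depend on the classification of the finite simple groups. Properties of individual groups are taken from Conway et al.\ (1985). We also use Zsigmondy's theorem: if $q_0$ is a prime and $e\ge2$, then $q_0$ has multiplicative order $e$ modulo some prime $r$, unless $q_0^e=2^6$, or $e=2$ and $q_0+1$ is a power of $2$. Such a prime satisfies $r\equiv1\pmod e$.

In the diagonal case we used the known fact that, for every nonabelian simple group $T$, some prime divides $|T|$ but not $|\mathrm{Out}(T)|$. For the alternating and sporadic groups and the Tits group, $|\mathrm{Out}(T)|$ divides $4$. For a group of Lie type in characteristic $q_0$, one takes a prime given by Zsigmondy's theorem for the largest $e$ such that the cyclotomic value $\Phi_e(q_0)$ occurs in the order formula. In the two exceptional cases one takes $7$ and $q_0$, respectively.

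\begin{proposition}\label{simple}
Let $A$ be an almost simple primitive permutation group with socle $T$. Then some prime obstructs $(A,T)$.
\end{proposition}

\begin{proof}
Let $T_\delta$ be a point stabilizer in $T$. By Lemma \ref{easy}(ii), we may assume that every prime dividing $|T|$ divides $|T_\delta|$. By the theorem of Fein, Kantor and Schacher, we may assume that $\mathrm{Out}(T)\ne1$. Note that if $r\nmid|A:T|$ and $T$ contains an $r$-derangement, then $r$ obstructs $(A,T)$.

The proper subgroups of simple groups whose order has the same prime factors as the order of the group are listed by Liebeck, Praeger and Saxl (2000, Corollary 5 and Table 10.7). Up to isomorphism of the pair $(T,T_\delta)$, the entries with $\mathrm{Out}(T)\ne1$ fall into the following four cases.

\vspace{2mm}
(a) \emph{$T=A_c$ and $A_k\le T_\delta\le S_k\times S_{c-k}$, where $c/2<k<c$.}

Suppose that an odd prime $r$ divides $\binom ck$, and write $c=\sum_ic_ir^i$ in base $r$. A permutation with $c_i$ cycles of length $r^i$ for each $i$ is even. By Lucas' theorem, it fixes no subset of size $k$. So it gives an $r$-derangement in $T$, and $r\nmid|\mathrm{Out}(T)|$.

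Otherwise $\binom ck$ is a power of $2$. A prime power dividing $\binom ck$ is at most $c$, so $k=c-1$. The degree is then $c$, a power of $2$, and Lemma \ref{easy}(i) applies.

\vspace{2mm}
(b) \emph{For some even $m$, either $T=\mathrm{Sp}_{2m}(q)$ with $q$ even or $T=\Omega_{2m+1}(q)$ with $q$ odd, and $T_\delta$ normalizes a natural subgroup $\Omega^-_{2m}(q)$; or $T=\mathrm{P}\Omega^+_{2m}(q)$ and $T_\delta$ normalizes a natural subgroup $\Omega_{2m-1}(q)$.}

We leave $\Omega_5(3)\cong\mathrm{U}_4(2)$ to case (c). Write $q=q_0^e$ with $q_0$ prime, and choose a prime $r$ dividing $q^m-1$ as follows. If $q^m=2^6$, let $r=7$. If $m=2$ and $q>3$ is a Mersenne prime, let $r$ be an odd prime factor of $q-1$. Otherwise let $r$ be given by Zsigmondy's theorem for $q_0^{em}$. In all cases $r$ is odd and $r\nmid e$, and $r\ge5$ if $m\ge4$. Hence $r\nmid|\mathrm{Out}(T)|$.

Let $g$ have order $r$ in a Singer cycle of $\mathrm{GL}_m(q)$. Let it act on the direct sum of the natural module and its dual, which is an orthogonal space of plus type. Since $r$ is odd, $g\in\Omega_{2m}^+(q)$, and $g$ has no eigenvalue $\pm1$.

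It follows that $g$ fixes no nonsingular $1$-space. In $\Omega_{2m+1}(q)$, it fixes exactly one nondegenerate hyperplane, which has plus type. In $\mathrm{Sp}_{2m}(q)$ with $q$ even, it fixes exactly one of the quadratic forms polarizing to the symplectic form, again of plus type; indeed, two such forms differ by the square of a linear form. In each case $g$ gives an $r$-derangement in $T$.

\vspace{2mm}
(c) \emph{$T$ is one of the groups in Table \ref{small}, and $T_\delta$ is contained in one of the subgroups $S$ listed there.}

In the rows marked I, the group $T$ has elements of order $r^2$ and $S$ has none. In the rows marked II, $S$ has a single conjugacy class of subgroups of order $r$, and $T$ has more than one. So $T$ contains an $r$-derangement. In every row except that of $\mathrm{U}_6(2)$, we have $r\nmid|\mathrm{Out}(T)|$. In that row $T_\delta=\mathrm{M}_{22}$, and $\mathrm{Out}(T)\cong S_3$ permutes the three classes of such subgroups transitively. Since $A$ preserves the class of $T_\delta$, we get $|A:T|\le2$.

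\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|c}
$T$ & $S$ & $r$ & \\
\hline
$A_6$ & $A_5$ & 3 & II\\
$\mathrm{L}_6(2)$ & $2^5{:}\mathrm{L}_5(2)$ & 3 & I\\
$\mathrm{U}_3(3)$ & $\mathrm{L}_2(7)$ & 3 & II\\
$\mathrm{U}_3(5)$ & $A_7$ & 5 & II\\
$\mathrm{U}_4(2)$ & $2^4{:}A_5$, $S_6$ & 3 & I\\
$\mathrm{U}_4(3)$ & $\mathrm{L}_3(4)$, $A_7$ & 3 & I\\
$\mathrm{U}_5(2)$ & $\mathrm{L}_2(11)$ & 3 & I\\
$\mathrm{U}_6(2)$ & $\mathrm{M}_{22}$ & 3 & I\\
$\mathrm{PSp}_4(7)$ & $A_7$ & 5 & I\\
$\Omega_8^+(2)$ & $\mathrm{Sp}_6(2)$, $2^6{:}A_8$, $A_9$ & 5 & II\\
$G_2(3)$ & $\mathrm{L}_2(13)$ & 3 & I\\
$\mathrm{M}_{12}$ & $\mathrm{M}_{11}$, $\mathrm{L}_2(11)$ & 3 & II\\
$\mathrm{HS}$ & $\mathrm{M}_{22}$ & 5 & II\\
$\mathrm{McL}$ & $\mathrm{M}_{22}$ & 3 & I\\
\hline
\end{tabular}
\caption{The groups in case (c).}\label{small}
\end{table}

\vspace{2mm}
(d) \emph{$T={}^2F_4(2)'$ and $T_\delta=\mathrm{L}_2(25)$.}

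Here $A$ is $T$ or ${}^2F_4(2)$, and both cosets of $T$ in ${}^2F_4(2)$ contain elements of order $16$. A Sylow $2$-subgroup of $A_\delta$ has order at most $16$ and contains a dihedral group of order $8$. It therefore has no element of order $16$. So $2$ obstructs $(A,T)$.
\end{proof}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{2mm}

Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L., 2021. Equitable voting rules. Econometrica 89, 563--589.

Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37--49.

Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411--457.

Bubboloni, D., Nardi, F., 2024. Symmetry groups for social preference functions. Mathematical Social Sciences 132, 1--14.

Cameron, P.J., Ellis, D., Raynaud, W., 2019. Smallest cyclically covering subspaces of $\mathbb{F}_q^n$, and lower bounds in Isbell's conjecture. European Journal of Combinatorics 81, 242--255.

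Cameron, P.J., Frankl, P., Kantor, W.M., 1989. Intersecting families of finite sets and fixed-point-free 2-elements. European Journal of Combinatorics 10, 149--160.

Cameron, P.J., Giudici, M., Jones, G.A., Kantor, W.M., Klin, M.H., Maru\v si\v c, D., Nowitz, L.A., 2002. Transitive permutation groups without semiregular subgroups. Journal of the London Mathematical Society 66, 325--333.

Conway, J.H., Curtis, R.T., Norton, S.P., Parker, R.A., Wilson, R.A., 1985. {\it Atlas of finite groups}. Oxford University Press.

Dhar, M., Mittal, K., Thomas, C., 2026. Existence of fair resolute voting rules. arXiv:2602.13894.

Dixon, J.D., Mortimer, B., 1996. {\it Permutation groups}. Springer, New York.

Do\u gan, O., Giritligil, A.E., 2022. Anonymous and neutral social choice: a unified framework for existence results, maximal domains and tie-breaking. Review of Economic Design 26, 469--489.

Fein, B., Kantor, W.M., Schacher, M., 1981. Relative Brauer groups II. Journal f\"ur die reine und angewandte Mathematik 328, 39--57.

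Harper, S., 2026. Permutation groups, derangements and connections. arXiv:2611.21894.

Isbell, J.R., 1960. Homogeneous games II. Proceedings of the American Mathematical Society 11, 159--161.

Liebeck, M.W., Praeger, C.E., Saxl, J., 2000. Transitive subgroups of primitive permutation groups. Journal of Algebra 234, 291--361.

Moulin, H., 1983. {\it The strategy of social choice}. North-Holland, Amsterdam.

Nash, J., 1951. Non-cooperative games. Annals of Mathematics 54, 286--295.

Ozkes, A.I., Sanver, M.R., 2021. Anonymous, neutral, and resolute social choice revisited. Social Choice and Welfare 57, 97--113.

Packel, E.W., 1980. Transitive permutation groups and equipotent voting rules. Mathematical Social Sciences 1, 93--100.

Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.

\endgroup

\end{document}
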